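# Global Convergence of Breakthrough and Suppression Thresholds in a Class of Adapting Models of Visual Rivalry

Claude

*Autonomous unpublished manuscript*

## Abstract

In tracking continuous flash suppression (tCFS), a target loses contrast whilst it is seen and gains contrast whilst it is suppressed. The turning points are read as thresholds of the observer. Yet each turning point shapes the adaptation that determines the next, so the sequence might wander, or might depend on how the trial began. Here we prove that neither occurs in a class of nonlinear models with instantaneous firing rates and any number of slow variables. The conditions are that each variable obeys its own first-order equation and opposes the current percept, and that adaptation compensates only partly for a change in contrast. All bounded trials that keep alternating then converge to the same two thresholds. A single facilitating variable can destroy this uniqueness. For the minimal model of Whyte and colleagues with instantaneous firing rates, we prove exponential convergence throughout the winner-take-all parameter range, and solve for the limiting cycle in elementary functions. The solution derives a delay that was previously fitted to simulations. Finally, it predicts that hysteresis depth saturates at fast contrast rates and, when the stationary depth is positive, initially falls as the rate increases.

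## 1 Introduction

When the two eyes view incompatible images, the contrast needed to bring a suppressed image into awareness exceeds the contrast at which it disappears again. Alais and colleagues [1] introduced tCFS to measure both values in a single trial. One eye views a dynamic mask, and the other views a target whose contrast ramp reverses at each reported switch. The gap between the upper and lower turning points is the depth of hysteresis.

Whyte and colleagues [2] explained this gap with a version of Wilson's minimal model of rivalry [3]. They observed that simulated trials settle to an equilibrium, and approximated it using Lambert W functions and a delay fitted to the simulations. Their prediction that dominance and suppression last equally long presupposes that such an equilibrium is reached.

Must a tracking trial settle, and must every trial settle on the same thresholds? There are reasons for doubt. The procedure places an integrator in feedback with a circuit that has memory and can oscillate unaided. Moreover, periodic stimulation of a related rivalry model produces cycle skipping and chaos [4].

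The closest mathematical work concerns relay feedback. There, periodic orbits and their local stability can be computed exactly [5]. Global results cover certain plants of order two or three [6, 7], and matrix inequalities can certify global stability for a given plant [8]. These results concern a single linear plant, with a relay that reads a single output. The rivalry model is not of this form, because the percept changes the relaxation rates and the two switching surfaces are not parallel.

Here we answer both questions for a class of nonlinear models with instantaneous firing rates, defined by assumptions (A1)–(A3) below. We compare trials at equal contrast rather than at equal time, and show that the response to a periodic sweep forms a barrier that adaptation cannot cross. The argument is in the spirit of Middleton's no-passing rule [9], and its last step is a sliding argument in the sense of Berestycki and Nirenberg [10]. We then solve the minimal model in the same limit and derive behavioural predictions.

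## 2 Model

The minimal model [2] describes the firing rates $E$ and adaptation currents $H$ of populations driven by the mask ($M$) and the target ($S$):

$$
\begin{aligned}
\tau_E\dot E_M&=-E_M+[M+\varepsilon E_M-aE_S-g_MH_M]_+, & \tau_H\dot H_M&=E_M-H_M,\\
\tau_E\dot E_S&=-E_S+[S+\varepsilon E_S-aE_M-g_SH_S]_+, & \tau_H\dot H_S&=E_S-H_S,
\end{aligned}\tag{1}
$$

with $\dot S=\gamma\,\mathrm{sgn}(E_M-E_S)$. Throughout, $M,\gamma,g_M,g_S>0$, $0\le\varepsilon<1$, and the winner-take-all condition $a>1-\varepsilon$ holds. We measure time in units of $\tau_H$ and write

$$
r=\frac{a}{1-\varepsilon},\qquad p=1+\frac{g_M}{1-\varepsilon},\qquad q=1+\frac{g_S}{1-\varepsilon},\qquad c=1-\frac1q .
$$

Let $x=M-g_MH_M$, $h=g_SH_S$ and $y=S-h$, so that $x$ and $y$ are the adapted inputs. Let $\sigma=+1$ when the mask is dominant and $\sigma=-1$ when the target is. With instantaneous firing rates, equation 1 becomes

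$$
\begin{aligned}
\sigma=+1:&\quad \dot S=\gamma, && \dot x=M-x-(p-1)[x]_+, && \dot h=-h,\\
\sigma=-1:&\quad \dot S=-\gamma, && \dot x=M-x, && \dot h=-h+(q-1)[y]_+ .
\end{aligned}\tag{2}
$$

Breakthrough occurs when the drive $D_S=y-rx$ reaches zero, and suppression when $D_M=x-ry$ does. An initial state is *admissible* if $0<x\le M$, $h\ge0$, and the drive of the suppressed population is negative. We do not assume that adaptation equilibrates between switches.

More generally, an *observer* has slow variables $z\in\mathbb R^n$ obeying

$$
\dot S=\sigma\gamma,\qquad \dot z_i=f_i^{\sigma}(S,z_i),\tag{3}
$$

and switches when the drive of the suppressed population, $D_S(S,z)$ or $D_M(S,z)$, reaches zero. The $f_i^\pm$ are locally Lipschitz and the drives are continuous. Inequalities between vectors are componentwise. We make three assumptions.

- **(A1) Adaptation fades.** For some $\kappa>0$, each $f_i^\pm(S,z_i)+\kappa z_i$ is non-increasing in $z_i$.
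- **(A2) Adaptation opposes the percept.** The $f^\pm$ are non-decreasing in $S$, and $f^-\ge f^+$. In each $z_i$, $D_S$ is non-increasing and $D_M$ is non-decreasing.
- **(A3) Compensation is incomplete.** For some $v\in\mathbb R^n$, along every line $\lambda\mapsto(S+\lambda,z+\lambda v)$, the $f^\pm$ are non-increasing, $D_S$ is strictly increasing and $D_M$ is strictly decreasing.

Equation 2 satisfies all three with $z=(x,h)$, $\kappa=1$ and $v=(0,c)$, since a shift by $\lambda$ raises $y$ by $\lambda/q$. The class also allows nonlinear gains and any number of parallel channels per eye, each with its own time constant.

## 3 Convergence of breakthrough and suppression thresholds

A *record* is a bounded path $(\sigma,S,z)$ on $t\ge0$ in which $S$ and $z$ are locally absolutely continuous, $\dot S=\sigma\gamma$, and $\sigma$ changes sign at times $t_1<t_2<\cdots\to\infty$. The maxima of $S$ are its breakthrough thresholds $S_{B_n}$, and the minima are its suppression thresholds $S_{S_n}$.

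A record is *upper* if $\dot z\ge f^\sigma(S,z)$ almost everywhere, $D_S\ge0$ at each breakthrough, and $D_M\le0$ at each suppression. It is *lower* if all three inequalities are reversed. We call a trial of the observer *regular* if it is a record. A regular trial is both upper and lower.

**Theorem 1.** *Assume (A1)–(A3). For any lower record and any upper record,*

$$
\limsup_n S_{B_n}^{\rm lower}\le\liminf_n S_{B_n}^{\rm upper},\qquad
\limsup_n S_{S_n}^{\rm lower}\le\liminf_n S_{S_n}^{\rm upper}.
$$

*In particular, the thresholds of every regular trial converge, and their limits are the same for all regular trials.*

To prove this, imagine forcing the percept and the contrast to sweep periodically between levels $\alpha\le\beta$. Adaptation then traces a loop, with a branch $U$ for rising contrast and a branch $V$ for falling contrast:

$$
\gamma U'=f^+(S,U),\qquad -\gamma V'=f^-(S,V),\qquad U=V\ \text{ at }\alpha\text{ and }\beta.\tag{4}
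$$

We continue $U$ to all $S\ge\alpha$ and $V$ to all $S\le\beta$. The sum $\Sigma=f^++f^-$ measures the net effect on adaptation of a short excursion out and back in contrast.

**Lemma 1.** *Under (A1) and (A2), equation 4 has a solution that varies continuously under translation of $[\alpha,\beta]$ and satisfies*

$$
U\le V\ \text{ on }[\alpha,\beta],\qquad \Sigma(S,U)\ge0\ \text{ for }S\ge\beta,\qquad \Sigma(S,V)\le0\ \text{ for }S\le\alpha.\tag{5}
$$

The proof is in Appendix 1. These inequalities turn the loop into a barrier, however irregular the switches may be.

**Lemma 2.** *Assume (A1) and (A2). If a record has $\dot z\ge f^\sigma(S,z)$, and eventually $S_{S_n}\ge\alpha$ and $S_{B_n}\ge\beta$, then for some $C$ and all large $t$,*

$$z(t)\ge U(S(t))-Ce^{-\kappa t}.$$

*If the three hypotheses are reversed, then $z(t)\le V(S(t))+Ce^{-\kappa t}$.*

*Proof.* For large $t$ we have $S\ge\alpha$. Put $\ell(t)=V(S(t))$ when $\sigma=-1$ and $S\le\beta$, and $\ell(t)=U(S(t))$ otherwise. Then $\ell\ge U(S)$.

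Since $U(\beta)=V(\beta)$, and no breakthrough occurs below $\beta$, the only jumps of $\ell$ are at suppressions below $\beta$. These go from $V$ to $U$, and so are downward.

Between jumps, $\dot\ell=f^\sigma(S,\ell)$, except when $\sigma=-1$ and $S>\beta$. In that case equation 5 gives $\dot\ell=-f^+(S,U)\le f^-(S,\ell)$. By (A1), wherever $\ell_i>z_i$,

$$\frac{d}{dt}(\ell_i-z_i)\le-\kappa(\ell_i-z_i).$$

Hence $[\ell_i-z_i]_+$ decays exponentially. The second claim follows by the reflection $(\sigma,S,z)\mapsto(-\sigma,-S,-z)$, which preserves the assumptions and exchanges the branches. ∎

*Proof of Theorem 1.* Let $\alpha_0\le\beta_0$ be the lower limits of the suppression and breakthrough thresholds of the upper record. Let $\alpha_1,\beta_1$ be the corresponding upper limits for the lower record. Suppose that

$$\lambda=\max(\alpha_1-\alpha_0,\ \beta_1-\beta_0)>0,$$

and take the loop over $[\alpha,\beta]=[\alpha_0+\lambda,\beta_0+\lambda]$.

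Shift the upper record by $(\lambda,\lambda v)$. By (A3) it still satisfies $\dot z\ge f^\sigma$. Apply Lemma 2 to the shifted record on $[\alpha-\delta,\beta-\delta]$, and to the lower record on $[\alpha+\delta,\beta+\delta]$, and let $\delta\downarrow0$. For $S\in[\alpha,\beta]$, every limit point $(S,z)$ of the shifted record then has $z\ge U(S)$. Every such limit point of the lower record has $z\le V(S)$.

If $\beta_1=\beta$, choose limits $(\beta_0,z^0)$ and $(\beta,z^1)$ of the breakthrough states of the upper and lower records. Then $z^1\le V(\beta)=U(\beta)\le z^0+\lambda v$. By (A2) and (A3),

$$0\ge D_S(\beta,z^1)\ge D_S(\beta_0+\lambda,z^0+\lambda v)>D_S(\beta_0,z^0)\ge0,$$

which is impossible.

Otherwise $\alpha_1=\alpha$. Limits $(\alpha_0,z^0)$ and $(\alpha,z^1)$ of suppression states again satisfy $z^1\le z^0+\lambda v$, so

$$0\le D_M(\alpha,z^1)\le D_M(\alpha_0+\lambda,z^0+\lambda v)<D_M(\alpha_0,z^0)\le0,$$

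which is also impossible. Thus $\lambda\le0$. For the last assertion, compare a regular trial with itself, and then with any other. ∎

The sign of adaptation matters. Appendix 5 gives a linear observer with one adapting and one facilitating variable that meets every other assumption. Its hysteresis depth is $\ln2$ in one periodic trial and more than $4$ in another.

## 4 Exact duration and depth of hysteresis

For the minimal model, regularity is automatic and the limit can be computed. Define

$$
\begin{gathered}
X_j(T)=\frac1j+\Big(1-\frac1j\Big)\frac{1-e^{-T}}{1-e^{-(j+1)T}},\qquad m(T)=\frac1q-\frac{T}{e^{qT}-1},\\
K(T)=(1-e^{-T})\Big(\frac1{X_q(-T)}-1\Big),\qquad N(T)=rX_p(-T)-\frac{1+K(T)}{r}X_p(T).
\end{gathered}\tag{6}
$$

**Theorem 2.** *Every trial of equation 2 from an admissible state is regular, and converges exponentially to the same periodic orbit. On this orbit, dominance and suppression both last for the unique $T>0$ satisfying*

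$$
\gamma=\frac{M\,N(T)}{T+K(T)\,m(T)}.\tag{7}
$$

*The depth of hysteresis is $\mathcal H=\gamma T$, and the thresholds are*

$$
S_S=\frac{MX_p(T)/r+\gamma m(T)}{X_q(-T)}-\gamma m(T),\qquad S_B=S_S+\mathcal H.\tag{8}
$$

The proof is in Appendices 2 and 3. Equation 7 gives the contrast rate as an elementary function of duration, so the whole hysteresis curve can be drawn without iteration.

The same thresholds govern the four-dimensional model when its firing rates are sufficiently fast.

**Proposition 3.** *Start equation 1 unadapted and with the target dominant: $H_M=H_S=E_M=0$, $S>M/r$ and $E_S=S/(1-\varepsilon)$. For each $\eta>0$ and all sufficiently small $\tau_E$, the contrast eventually alternates forever between the $\eta$-neighbourhoods of $S_S$ and $S_B$, and reverses only within them.*

The proof is in Appendix 4.

## 5 Comparison with reported simulations

The fitted delay of [2] has an exact counterpart. Put $w=S-qy$. Whilst the target is dominant, equation 2 gives

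$$
E_S=\frac{S-w}{1+g_S-\varepsilon},\qquad \dot w=-q(w-c\gamma).\tag{9}
$$

Whyte and colleagues used this expression for $E_S$ with $\gamma\tau_{\rm Delay}$ in place of $w$. Once the transient in equation 9 has decayed,

$$\tau_{\rm Delay}=c\,\tau_H=\frac{g_S\,\tau_H}{1+g_S-\varepsilon}.$$

Their parameters are $M=0.8$, $a=3.4$, $\varepsilon=0.05$, $g_M=1.7$, $g_S=3$ and $\tau_H=1000$ ms. These give 759.5 ms, against their fitted tCFS value of 760 ms.

Evaluating equation 7 at the same parameters gives the following values.

| $T$ (s) | 12 | 7 | 4.53 | 3 | 2 |
|---|---|---|---|---|---|
| $\gamma$ ($10^{-5}\,\mathrm{ms}^{-1}$) | 0.76 | 1.27 | 2.10 | 4.33 | 10.2 |
| $\mathcal H$ | 0.091 | 0.089 | 0.095 | 0.130 | 0.204 |

The middle column is their slowest tabulated rate, and matches the depth of 0.095 that they report for their slowest simulation. That depth lies below their stationary approximation,

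$$\mathcal H_0=M\Big(\frac rp-\frac qr\Big)\approx0.097,$$

for a reason that we now explain.

## 6 Additional predictions

**Corollary 4.** *For equation 2, with the other parameters fixed, the following hold.*

1. *The duration $T$ strictly decreases with $\gamma$. The depth $\mathcal H$ strictly increases with $a$ and with $M$, and strictly decreases with $g_M$.*
2. *The depth is always below $\mathcal H_\infty=2M(r-r^{-1})/(p+1)$, and tends to $\mathcal H_\infty$ as $\gamma\to\infty$.*
3. *If $\mathcal H_0>0$, then $\mathcal H=\mathcal H_0-c\gamma+O(e^{-\mathcal H_0/\gamma})$ as $\gamma\to0$. Since $\mathcal H_0<\mathcal H_\infty$, the depth is then not monotone in contrast rate.*

The proof is in Appendix 2. Part 1 establishes, throughout the winner-take-all range, the direction of two effects that were simulated in [2]. Stronger inhibition deepens hysteresis, and a more strongly adapting mask reduces it.

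Parts 2 and 3 show that the nearly linear growth seen in those simulations is an intermediate regime. At slow rates, adaptation lags behind the fading target, which therefore disappears early. At the parameters of [2], this lowers the depth to about 9% below $\mathcal H_0$. At fast rates the depth approaches a ceiling that is independent of target adaptation.

Theorem 1 also constrains noisy trials. Suppose that a record obeys equation 3, but that at each switch the relevant drive takes an arbitrary value in $[-\eta,\eta]$. The record is lower for the observer with drives $(D_S-\eta,D_M+\eta)$, and upper for the observer with drives $(D_S+\eta,D_M-\eta)$. Both observers inherit (A1)–(A3). Provided that they have regular trials, their limiting thresholds bound all limit points of the noisy thresholds. The bounds are attained by those two observers. Thus no temporal pattern of criterion noise displaces a threshold further, in the long run, than a constant bias of the same size.

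## 7 Discussion

Reading turning points as thresholds assumes that they belong to the observer and the contrast rate, and do not depend on the start of the trial. Theorem 1 justifies this assumption for regular trials under (A1)–(A3). It excludes period doubling, chaos and coexisting tracking cycles, whatever the number of slow variables. For equation 2, the limiting equality of dominance and suppression durations [2] therefore needs no assumption of convergence.

Three limitations remain. For $\tau_E>0$ we prove that the turning points approach small neighbourhoods of the exact thresholds, but not that they converge. Equation 3 excludes coupling between slow variables, such as two currents that feed back on the same graded firing rate. Finally, the ramp is assumed to reverse without a reaction time.

The result suggests a direct experiment: begin otherwise identical trials from different contrasts and different states of pre-adaptation. A lasting difference in thresholds would reject the whole class of models considered here. Facilitation, of the kind invoked to explain rivalry memory [3], would then be a natural candidate.

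## Appendix

### Appendix 1: response to a periodic sweep

We prove Lemma 1 one component at a time. By (A1), solutions exist for all forward times and contract at rate at least $\kappa$. If $\alpha<\beta$, a round trip is therefore a contraction of $\mathbb R$, and we take $U(\alpha)$ to be its fixed point. If $\alpha=\beta$, we take the unique zero of $\Sigma(\alpha,\cdot)$. Both choices vary continuously under translation.

Wherever $\Sigma(S,U)<0$, we have $f^+\le\Sigma/2<0$. There $U$ decreases with $S$, so $\Sigma(S,U(S))$ is non-decreasing. Consequently, once $\Sigma(S,U(S))$ is non-negative, it stays so as $S$ increases. Symmetrically, once $\Sigma(S,V(S))$ is non-positive, it stays so as $S$ decreases. This settles the case $\alpha=\beta$.

For $\alpha<\beta$, put $W=V-U$. Since $f^-$ is locally Lipschitz, $W'=k(S)W-\Sigma(S,U)/\gamma$ for some bounded measurable $k$. With $\rho(S)=\exp(-\int_\alpha^Sk)$,

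$$
\gamma\rho(S)W(S)=-\int_\alpha^S\rho(s)\,\Sigma(s,U(s))\,ds.\tag{10}
$$

The integrand is negative on an initial interval, possibly empty, and non-negative afterwards. Its total integral vanishes because $W(\beta)=0$. Hence $W\ge0$ and $\Sigma(\alpha,U(\alpha))\le0\le\Sigma(\beta,U(\beta))$. The previous paragraph extends these signs beyond the endpoints. ∎

### Appendix 2: derivation of the duration formula

**Regularity.** From an admissible state, $h\ge0$ and $x_*\le x\le M$, where $x_*=\min(x(0),M/p)>0$. Mask dominance ends because $\dot y\ge\gamma$. Target dominance ends because $y\le S$ and $\dot S=-\gamma$. After the first switch, $y\ge x_*/r$, so $0\le h\le S$.

The quantity $w=h-(q-1)y$ strictly decreases during mask dominance, and otherwise obeys equation 9. Thus $w\le\max(w(0),c\gamma)$. At breakthrough, $S=qy+w\le qrM+w$, so the trial is bounded. Each complete period of mask dominance raises $D_S$ by at least $(r-r^{-1})x_*$ at bounded speed. Its duration is therefore bounded below, and the trial is regular.

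By Theorem 1, the thresholds converge to limits $S_S<S_B$ that do not depend on the trial. The two halves of Lemma 2, applied on slightly translated intervals, show that the states at the switches converge to the corners of the loop over $[S_S,S_B]$. By continuity, this loop has $x,y>0$ and satisfies both switching conditions.

**The cycle.** Put $T=(S_B-S_S)/\gamma$ and $u=e^{-T}$. Subscripts on $x,y,h,w$ denote values at breakthrough and suppression. The mask variable satisfies

$$x_B-M/p=u^p(x_S-M/p),\qquad M-x_S=u(M-x_B),$$

so $x_S=MX_p(T)$ and $x_B=MX_p(-T)$.

For the target, $h_B=uh_S$ and $w_S-c\gamma=u^q(w_B-c\gamma)$. Substituting $w=qh-(q-1)S$ gives

$$h_S=c\,\frac{1-u^q}{1-u^{q+1}}\,(S_S+\gamma m)=\big(1-X_q(-T)\big)(S_S+\gamma m).$$

Since $S_S=y_S+h_S$ and $y_S=x_S/r$, this yields equation 8 and $(1-u)h_S=K(y_S+\gamma m)$. Using $y_B=rx_B$,

$$\gamma T=y_B-y_S-(1-u)h_S=MN-\gamma Km,$$

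which is equation 7.

On the loop $x>M/p$. Also $w\le c\gamma$, since $w$ is periodic and strictly decreases whenever it exceeds $c\gamma$. Hence, during mask and target dominance respectively,

$$
\dot D_S=\gamma+h+r(px-M)\ge\gamma,\qquad \dot D_M=M-x+r(\gamma-w)\ge r\gamma/q.\tag{11}
$$

Neither drive reaches zero early, so the loop is an orbit of equation 2.

**Uniqueness of the root.** The ratio $(1-u^{j+1})/(1-u)$ is a chord slope of a strictly convex function. Thus, for $j>1$, $X_j$ is strictly increasing on $\mathbb R$, from $1/j$ to $1$, with $X_j(0)=2/(j+1)$. For $T>0$ it follows that:

- $K$ increases from $0$ to $q-1$;
- $m$ increases from $0$ to $1/q$;
- $MN$ strictly decreases from $\mathcal H_\infty$ to $\mathcal H_0$.

The function $G(T)=MN-\gamma(T+Km)$ therefore strictly decreases from $\mathcal H_\infty>0$ to $-\infty$, and has exactly one zero.

**Proof of Corollary 4.** At fixed $T$, $G$ decreases with $\gamma$ and increases with $r$. At its zero $N>0$, so there it also increases with $M$. Writing $\xi=X_p(-T)$, we have $X_p(T)=1-u+u\xi$, and so

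$$N=\xi\Big(r-\frac{(1+K)u}{r}\Big)-\frac{(1+K)(1-u)}r .$$

When $N>0$ the coefficient of $\xi$ is positive. Only $\xi$ depends on $p$, and by equation 6 it strictly decreases with $p$. This proves part 1.

For part 2, $\mathcal H<MN<\mathcal H_\infty$, so $T\to0$ as $\gamma\to\infty$. Then $Km/T\to0$, and $\mathcal H=MN/(1+Km/T)\to\mathcal H_\infty$.

For part 3, $MN\ge\mathcal H_0$ and $Km\le c$ give $T\ge\mathcal H_0/\gamma-c$. As $T\to\infty$, $MN=\mathcal H_0+O(e^{-T})$ and $Km=c+O(e^{-T})$. Substitution into $\mathcal H=MN-\gamma Km$ completes the proof. ∎

### Appendix 3: rate of convergence

Near the cycle, $x,y>0$ and the switches are transversal by equation 11, so the return map is smooth. Let $\zeta$ be the displacement of $z=(x,h)$ from the current branch of the cycle, measured at equal contrast.

To first order, breakthrough is displaced by $s=\gamma(r\zeta_x+\zeta_h)/\dot D_S$. Changing branches there adds $s\Sigma_B/\gamma$ to $\zeta$. Suppression is displaced by $s=\gamma(\zeta_x+r\zeta_h)/\dot D_M$, and adds $-s\Sigma_S/\gamma$. Here $\Sigma_B$ and $\Sigma_S$ are the values of the column vector $\Sigma$ at the two corners, and the derivatives of the drives are taken just before the switches. The linearised return map is therefore

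$$
P=\Big(I-\frac{\Sigma_S\,(1,\ r)}{\dot D_M}\Big)
\begin{pmatrix}u&0\\0&u^q\end{pmatrix}
\Big(I+\frac{\Sigma_B\,(r,\ 1)}{\dot D_S}\Big)
\begin{pmatrix}u^p&0\\0&u\end{pmatrix}.
$$

The components of $\Sigma$ are $2M-(p+1)x$ and $(q-1)y-2h$. Both strictly increase during mask dominance, so equation 10 gives $\Sigma_S<0<\Sigma_B$. Every factor of $P$ is thus non-negative.

Let $b$ be the periodic solution of $\dot b=-b$ during mask dominance and $\dot b=q-1-qb$ during target dominance. Then $0<b<1$. Consider

$$\psi=(0,b)^{\top}-\sigma\dot z/\gamma,$$

which is the displacement produced by translating the whole sweep. It is positive during mask dominance, and obeys the same equations as $\zeta$ between switches. At the switches it jumps by $\Sigma_B/\gamma$ and $-\Sigma_S/\gamma$. Just before the respective switches,

$$\gamma\,(r,\ 1)\psi=\dot D_S-\gamma(1-b)<\dot D_S,\qquad \gamma\,(1,\ r)\psi=\dot D_M-r\gamma(1-b)<\dot D_M .$$

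Each switching factor of $P$ therefore adds strictly less to $\psi$ than its actual jump. Hence $P\psi<\psi$ for the positive vector $\psi$ taken just after suppression. So $P$ is a contraction in the maximum norm weighted by $\psi$. Together with Appendix 2, this proves Theorem 2. ∎

### Appendix 4: finite neuronal time constant

Put $\mu=\tau_E/\tau_H$, and write the rate equations as $\mu\dot E=F(E;x,y)$. We allow any $\dot S\in[-\gamma,\gamma]$ when $E_M=E_S$. Since $\varepsilon<1$, the rates and the slow velocities are bounded on bounded time intervals, uniformly in $\mu$. The standard energy of a symmetric threshold-linear network [11],

$$L=\tfrac12(1-\varepsilon)|E|^2+aE_ME_S-xE_M-yE_S,$$

satisfies $\nabla_EL\cdot F\le-|F|^2$ for $E\ge0$. On bounded intervals, therefore,

$$\int|F|^2\,dt=O(\mu).\tag{12}$$

We first show that, on bounded intervals, the slow variables converge to those of equation 2 as $\mu\to0$. Equation 11 holds along the reduced trial from the unadapted start, because $x\ge M/p$ and $w\le c\gamma$. Away from switches, $F$ is affine near the current winner-take-all state, with eigenvalues $-1$ and $\varepsilon-1$. Nearby rates therefore track that state, and Gronwall's inequality gives convergence of the slow variables.

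Now consider a reduced breakthrough at time $t_0$; suppression is symmetric. When $y=rx>0$, the only zeros of $F$ are the two winner-take-all states. When $y>rx>0$, only the target-dominant state remains. Fix small open balls about the two states at $t_0$, and consider the window $[t_0-\delta,t_0+C\delta]$. For small $\delta$, equation 12 shows that the rates spend time $O(\mu)$ outside the balls. Inside the mask-dominant ball, $\dot D_S$ has a positive lower bound by equation 11.

Suppose that the rates never enter the target-dominant ball. For $C$ large enough, independently of $\delta$, we then have $D_S\ge\delta$ during the last $\delta$ units of the window. During that time $|F|$ is bounded below independently of $\mu$, contradicting equation 12. The rates therefore enter that ball, and tracking resumes with an error $O(\delta)$. Letting $\mu\to0$ and then $\delta\to0$ proves convergence across the switch. It also confines reversals of the ramp to vanishing neighbourhoods of the reduced switch times.

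Finally, take a section midway through mask dominance on the cycle. By Appendix 3, it contains arbitrarily small compact neighbourhoods $Q$ of the cycle's point that the reduced return map sends into their interiors. Consider the full states with slow variables in $Q$ and rates within a small fixed distance of the mask-dominant state. The argument above applies to any convergent sequence of such states, so by compactness the convergence is uniform. For small $\mu$ this set therefore returns into itself. By Theorem 2, the solution from the unadapted start also enters it. Choosing $Q$, and then $\mu$, small enough proves Proposition 3. ∎

### Appendix 5: a facilitating observer with two cycles

Take $\gamma=1$, $\dot z_1=-2(z_1+\sigma)$ and $\dot z_2=-(z_2+\sigma)$. Let $D_S=Y-\theta$ and $D_M=-Y-\theta$, where

$$Y=S-5z_1+6z_2,\qquad 2\theta=2+\ln2\approx2.693 .$$

All assumptions hold with $v=0$, except that $z_2$ enters the drives with the facilitating sign.

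On a periodic sweep of half-period $T$ centred on $S=0$, the quantity $Y$ changes sign after each half-period. Its increase after time $t$ of mask dominance is

$$R(t)=t+5(1+\tanh T)(1-e^{-2t})-6\big(1+\tanh\tfrac T2\big)(1-e^{-t}).$$

The sweep is a trial exactly when $R$ first reaches $2\theta$ at $t=T$. Note that $R(T)=T+10\tanh T-12\tanh(T/2)$.

For $T=\ln2$ we have $R(T)=2\theta$, and $R'(t)=(4e^{-t}-1)^2>0$ on $[0,T]$. This is the first trial.

The values of $R(T)$ at $T=4$ and $T=5$ are approximately $2.42$ and $3.16$, so $R(T)=2\theta$ for some $T\in(4,5)$. For this $T$, the derivative $R'$ is a convex quadratic in $e^{-t}$, and is negative at $e^{-t}=0.4$. Beyond $t=\ln2.5$, therefore, $R$ first falls and then rises. Up to that time,

$$R(t)\le \ln2.5-1.76+11.76e^{-t}-10e^{-2t}<2.62<2\theta .$$

Hence $R$ first reaches $2\theta$ at $t=T$, giving a second trial with depth greater than $4$. ∎
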